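# Sweeping more than two resources: the best makespan ratio for $d$ resources of constant capacity is $3/2-(\log d)^{-3+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The makespan lower bound of Arkhipov, Battaïa and Lazarev for the Resource Constrained Project Scheduling Problem (RCPSP) rests on a chronological sweep. The sweep processes divisible tasks without looking ahead, and for two resources it is optimal. This paper determines how much is lost with $d$ resources of constant capacity. We prove that the best worst-case ratio between the makespan of a sweep and the optimal makespan for divisible tasks is $3/2-(\log d)^{-3+o(1)}$ as $d\to\infty$. The lower bound on this ratio holds for all sweeps, including randomized ones with unlimited running time. A deterministic sweep attains the same exponent. With three resources the ratio is already at least $5/4$, and it is unbounded if capacities depend on time.

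## 1. Introduction

Lower bounds for RCPSP are often obtained by making tasks divisible and replacing precedence relations by release times. We study the following relaxation. There is a finite set $N$ of tasks and a set $R$ of $d$ renewable resources. Every resource has a constant capacity, scaled to 1. A task $j\in N$ has three parameters:

- $r_j\ge0$, its release time;
- $p_j>0$, its processing time at unit speed;
- $a_{jX}\ge0$, its demand for resource $X\in R$, positive for at least one $X$.

A *consumption scheme* assigns to each task a speed $y_j(t)\ge0$, equal to zero before $r_j$, such that

$$\sum_{j\in N}a_{jX}\,y_j(t)\le1\quad\text{for all }X,t,\qquad \int_0^\infty y_j(t)\,dt=p_j .$$

Thus a task uses its resources in fixed proportions, and only the capacities limit its speed. The smallest makespan of a consumption scheme is denoted by $T$.

A *sweep* builds a scheme chronologically. Its speeds at time $t$ may depend on all data of the tasks released by time $t$, and on random bits, but not on later tasks. It has *ratio* $\rho$ if its expected makespan is at most $\rho T$ on every instance. Let $\rho(d)$ be the infimum of the ratios attainable with $d$ resources.

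Procedure 2 of Arkhipov, Battaïa and Lazarev (2019) is a sweep over time slots, once each unit piece of a task is regarded as a separate task. Their Theorem 1 states that, up to every time, it consumes as much of each of two resources as any valid scheme. Taking short slots gives $\rho(2)=1$. This exactness is what allows their sweep to certify infeasibility. Their algorithm applies it to one pair of resources at a time, and a natural improvement would be to sweep all resources together.

We determine the loss that this entails. There are absolute constants $c,C>0$ such that, for all $d\ge3$,

$$\frac32-\frac{C(\ln\ln d)^6}{(\ln d)^3}\ \le\ \rho(d)\ \le\ \frac32-\frac{c}{(\ln d)^3}. \tag{1}$$

Section 2 reviews related work, and Section 3 proves (1). Section 4 gives examples with three resources and transfers the lower bounds to non-preemptive unit tasks. Section 5 lists the questions that remain.

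## 2. Previous research

The related results fall into four groups.

**1. Elastic relaxations.** For one resource, our model is the fully elastic relaxation of Baptiste, Le Pape and Nuijten (1999), with a common deadline. Arkhipov et al. (2019) keep the proportion in which a task uses two resources. Theirs is the closest work.

**2. Online makespan minimization.** A sweep is a clairvoyant online algorithm. The batching argument of Shmoys, Wein and Williamson (1995) gives $\rho(d)\le2$. Ratio 1 is attainable for preemptive jobs on identical machines (Hong & Leung, 1992), and Sgall and Woeginger (2015) characterize when it is attainable for multiprocessor jobs. We know of no published estimate of the dependence of $\rho(d)$ on $d$.

**3. Polytope and vector scheduling.** Our speed constraints are those of polytope scheduling (Im, Kulkarni & Munagala, 2018). Recent results in that model concern sums of completion or flow times (Blue, Im & Lindermayr, 2026; Jäger, Lindermayr & Zondervan, 2026). When processing times are unknown, the best makespan ratio is logarithmic in the number of tasks (Lindermayr, Liu & Megow, 2025). Tight bounds in terms of $d$ are known for a different problem, the online assignment of vectors to machines (Im, Kell, Kulkarni & Panigrahi, 2014).

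**4. Techniques.** Our sweep uses multiplicative weights (Littlestone & Warmuth, 1994). Our lower bound averages over a random instance, following Yao (1977). Its comparison scheme spreads some tasks evenly over their time windows, as in the average rate rule of Yao, Demers and Shenker (1995).

## 3. Bounds on the ratio of a sweep

**Problem 1.** Given the number $d$ of resources of constant capacity, estimate $3/2-\rho(d)$.

The solution has four steps.

1. We give a rule that leaves less than $T/2$ of unfinished work on each resource at time $T$, without knowing $T$.
2. We turn this rule into a sweep.
3. We construct a random instance whose optimal makespan is close to 1.
4. We show that every sweep needs expected time close to $3/2$ on that instance.

### 3.1. A rule that reduces the backlog

Here we assume that the first release time is 0. After rescaling demands and speeds, we also assume that $p_j=1$ for all $j$. Put

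$$A_X(t)=\sum_{r_j\le t}a_{jX},\qquad F_X(t)=\sum_{r_j>t}a_{jX},\qquad L(t)=\max_XA_X(t).$$

Then $0<L(t)\le T$, and the *slack* $s_X(t)=T-t-F_X(t)$ is non-negative on $[0,T]$. The *backlog* of $X$ is the sum, over released tasks, of $a_{jX}$ times the unfinished fraction of $j$.

**Lemma 1.** *If $f\ge0$ is non-decreasing on $[0,T]$, then $\sum_ja_{jX}f(r_j)\le\int_0^Tf(t)\,dt$ for every $X$.*

**Proof.** For $u\ge0$, the set $\{t:f(t)>u\}$ is empty or an interval ending at $T$. An optimal scheme processes within this interval all tasks released in it. Their total demand for $X$ is therefore at most its length. Integrate over $u$. ∎

Running all released tasks at speed $1/L(t)$ leaves a fraction at most $r_j/T$ of task $j$ at time $T$. By Lemma 1, each backlog is then at most $T/2$. To do better, we use a dichotomy that holds shortly before $T$. A resource that is about to receive little work has slack. A resource that is about to receive much work must be well advanced in an optimal scheme.

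Set

$$M=\lceil8\log_2d\rceil,\qquad \xi=2^{-17}/M.$$

The following rule assigns nominal speeds to all released tasks. Speed assigned to a finished task is left unused.

**Default speeds.** Unless stated otherwise, $y_j(t)=1/L(t)$.

**Windows.** A window opens at the earliest time $t_0$ that satisfies $L(t_0)\le(1+\xi)t_0$ and is at least three times the opening time of the previous window, if any. The window is $W=[t_0,(1+\xi)t_0)$. It is divided into $M$ periods of length $\Delta=\xi t_0/M$. At its opening, every resource receives weight $w_X=1$, and we put

$$H=(1+\xi)(1+200\xi^2)\,t_0\le(1+2\xi)t_0 .$$

**Speeds in a window.** At time $t\in W$, consider the linear program with variables $q_j\in[0,1]$ for released tasks and $z_X\in[0,1]$ for resources:

$$\max\sum_Xw_Xz_X\quad\text{subject to}\quad A_X(t)-(H-t)+\frac{\Delta z_X}4\le\sum_ja_{jX}q_j\le t\quad(X\in R). \tag{2}$$

If (2) is infeasible, keep the default speeds and put $z_X=0$. Otherwise take its lexicographically smallest optimal solution, which is piecewise affine in $t$, and use

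$$y_j(t)=\frac1{2L(t)}+\frac{q_j}{2t}.$$

Each of the two terms uses at most half of any capacity.

**Weights.** At the end of a period $[u,u+\Delta)$, call $X$ *light* if the tasks released in $(u+\Delta/2,u+\Delta]$ have total demand less than $\Delta/4$ for $X$. Otherwise call it *heavy*. The *score* $f_X\in[0,1]$ is 1 if $X$ is light, and is the average of $z_X$ over the period if $X$ is heavy. Multiply $w_X$ by $2^{-f_X}$.

The rule does not look ahead, and it is unchanged when times and demands are multiplied by a common factor.

**Lemma 2.** *If a window satisfies $(1+\xi)t_0\le T\le H$, then (2) is feasible throughout it, and every resource satisfies*

$$\int_W\Big(s_X(t)+\frac{\Delta z_X(t)}8\Big)dt\ge\frac{M\Delta^2}{256}.$$

**Proof.** Let $q_j^*$ be the fraction of $j$ processed by time $t$ in an optimal scheme. Then

$$A_X(t)+F_X(t)-(T-t)\le\sum_ja_{jX}q^*_j\le t,$$

so (2) is feasible. In the first half of a period, every heavy resource has $F_X(t)\ge\Delta/4$. Hence $q^*$ permits $z_X=1$ for all heavy resources simultaneously, and the optimum of (2) is at least their total weight.

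Each score is at least the average of $z_X$. Therefore $\sum_Xw_Xf_X$ is at least half the total heavy weight. It is also at least the total light weight, so it is at least $\frac13\sum_Xw_X$. Since $2^{-f}\le1-f/2$ on $[0,1]$, each period multiplies the total weight by at most $5/6$. The final weight of any resource is thus at most $d(5/6)^M$, and the sum of its scores is at least

$$M\log_2(6/5)-\log_2d\ge M/8 .$$

It remains to show that each period contributes at least $\Delta^2f_X/32$ to the integral. If $X$ is heavy, the second term contributes $\Delta^2f_X/8$. If $X$ is light, then $s_X(u+\Delta)\ge0$ gives $s_X(t)\ge u+3\Delta/4-t$ for $t\in[u+\Delta/2,u+3\Delta/4]$. The first term then contributes at least $\Delta^2/32$. ∎

**Lemma 3.** *Under this rule, every backlog at time $T$ is at most $(1/2-\xi^3)T$.*

**Proof.** Default speeds are at least $1/T$. The same holds in a window with $t_0\le T/3$, because feasibility of (2) then implies $L(t)\le H\le T/2$. At most one window opens in $(T/3,T]$. We call it the *late* window. Fix a resource $X$.

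*Case 1: $L(T/4)\le T/(1+200\xi^2)$.* Scale so that $T=1$. At most one window meets $[1/8,1/4]$, and its length is at most $\xi/4$. During the rest of this interval, speeds are at least $1+200\xi^2$. Compared with speed 1, every task with $r_j\le1/8$ therefore gains a fraction at least $\zeta=24\xi^2$.

At times $t\le1$ of the late window when (2) is feasible,

$$y_j(t)\ge1-\frac{1-q_j}{2t},\qquad \sum_{r_j\le t}a_{jX}\frac{1-q_j}{2t}\le\frac{H-t}{2t}\le\xi .$$

These losses are non-negative for each task, and they add at most $\xi^2$ to the backlog. Apply Lemma 1 with $f(r)=(r-\zeta)_+$ for $r\le1/8$ and $f(r)=r$ for $r>1/8$. The backlog is at most

$$\tfrac12-\zeta/8+\zeta^2/2+\xi^2=\tfrac12-2\xi^2+288\xi^4\le\tfrac12-\xi^3 .$$

*Case 2: $L(T/4)>T/(1+200\xi^2)$.* No window opens between $T/4$ and $T/((1+\xi)(1+200\xi^2))$. The waiting time imposed by any earlier window ends before $3T/4$. The condition $L(t)\le(1+\xi)t$ holds at $t=T/(1+\xi)$. Hence the late window exists and satisfies the hypothesis of Lemma 2.

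Scale so that it opens at $t_0=1$. Then $T\le1+2\xi$ and $H-T\le400\xi^2$. Put

$$e_j=\frac12\int_{W\cap[r_j,\infty)}\Big(\frac{q_j(t)}t-\frac1T\Big)dt\le\xi^2 .$$

The unfinished fraction of $j$ at time $T$ is at most

$$(r_j/T-e_j)_+\le\max\{r_j/T,\xi^2\}-e_j. \tag{3}$$

For the first term on the right, we have

$$\sum_ja_{jX}\max\{r_j/T,\xi^2\}=\xi^2A_X(T)+\frac1T\int_{\xi^2T}^TF_X(t)\,dt\le\frac T2+\xi^4-\frac12\int_\xi^{1+\xi}s_X(t)\,dt. \tag{4}$$

For the second term, let $D=T-A_X(1)$. By (2), for $t\in W$,

$$\frac{\sum_ja_{jX}q_j}t-\frac{A_X(t)}T\ge\frac{\Delta z_X}{4t}-\frac{(T-t)(T-A_X(t))}{tT}-\frac{H-T}t\ge\frac{\Delta z_X}8-2\xi D-400\xi^2 .$$

Consequently,

$$\sum_ja_{jX}e_j\ge\frac12\int_W\frac{\Delta z_X}8\,dt-\xi^2D-200\xi^3. \tag{5}$$

For $t\le1$ we have $F_X(t)\le A_X(1)+F_X(1)\le T-D+2\xi$, so $s_X(t)\ge D-2\xi-t$. As $D-2\xi\le1$,

$$\frac12\int_\xi^1s_X(t)\,dt\ge\frac{(D-3\xi)_+^2}4\ge\xi^2(D-3\xi)-\xi^4. \tag{6}$$

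By (3)–(6) and Lemma 2, the backlog is at most

$$\frac T2+204\xi^3-\frac{M\Delta^2}{512}=\frac T2-52\xi^3\le\Big(\frac12-\xi^3\Big)T,$$

where we used $M\Delta^2=\xi^2/M=2^{17}\xi^3$. ∎

### 3.2. The complete sweep

**Theorem 1.** *For $d\ge2$ resources of constant capacity, there is a deterministic sweep with ratio*

$$\rho=\tfrac32-2^{-51}\lceil8\log_2d\rceil^{-3}.$$

**Proof.** Note that $\rho=3/2-\xi^3$. Let $r$ be the first release time. Run the rule of Section 3.1 with origin $r$. Stop at the first elapsed time $u>0$ at which all backlogs are at most $(\rho-1)u$. Backlogs are right-continuous and not all zero initially, so Lemma 3 shows that $u$ exists and $u\le T-r$.

Spend the next $(\rho-1)u$ time units finishing, at constant speeds, the tasks released by time $r+u$. Apply the same sweep recursively to the later tasks, and execute its decisions with a delay of $(\rho-1)u$. The two parts do not overlap.

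We show by induction on $|N|$ that the makespan is at most $r+\rho(T-r)$. If there are no later tasks, it is at most $r+\rho u$. Otherwise their first release time is some $r'>r+u$, and their optimal makespan is at most $T$. The sweep then finishes by

$$(\rho-1)u+r'+\rho(T-r')\le r+\rho(T-r).\qquad∎$$

### 3.3. A random instance

The instance has many *candidate* resources, each receiving a stream of work. Candidates drop out at random, and those that survive receive total work 1. Additional *blocking* resources keep the expected use of a survivor at time $t$ at about $t$ or less.

A survivor should be hard to predict at a very fine time scale, but allowing every candidate to drop out at every step would require too many resources. We therefore use many sparse calendars of drop-out times, whose average behaves like a fine one.

**Time grid.** Fix an integer $K\ge4$ and put

$$\delta=1/K,\qquad B=\lceil2K\ln K\rceil\le K^2,\qquad n=BK^2,\qquad \eta=1-e^{-\delta^3},\qquad\kappa=2K^6 .$$

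Thus $\delta^3/2\le\eta\le\delta^3$. For $0\le i\le n$, let $x_i=e^{-i\delta^3}$ and $\tau_i=1-x_i$, and let $\tau_{n+1}=1$. *Stage* $i$ is $[\tau_i,\tau_{i+1})$, and its length is $h_i$. We have $h_i=\eta x_i$ for $i<n$, and $x_n\le\delta^2$. Divide the indices $1,\dots,n$ into $B$ consecutive *blocks* of size $K^2$.

**Calendars and marks.** A *calendar* $g$ chooses in each block an ordered list of eight indices, with repetitions allowed. All calendars are used. Let $I_g$ consist of the listed indices together with $n$.

Let $b_0$ be the largest integer with $x_*:=e^{-b_0\delta}\ge2\delta$. Then $x_*\le3\delta$. Put

$$\lambda_b=\delta\quad(b\le b_0),\qquad\lambda_b=\delta(1+4\delta)\quad(b>b_0).$$

Let $P$ be the distribution of $\nu\in\{0,\dots,8\}^B$ with independent coordinates, where $\nu_b$ is the minimum of 8 and a Poisson variable of mean $\lambda_b$. The set of *marks* $S(g,\nu)\subseteq I_g$ consists of the first $\nu_b$ entries of the list in each block $b$. For $0\le k\le l<n$, define

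$$\sigma_g(k,l)=P\big(S(g,\nu)\cap(k,l]=\emptyset\big),$$

$$\pi_g(k,l)=P\big(k\in S(g,\nu),\ S(g,\nu)\cap(k,l]=\emptyset\big).$$

The distribution $P$ only serves to define processing times and demands.

**Candidates and tasks.** The randomness of the instance consists of independent uniform values $\theta_1,\dots,\theta_n\in\{1,\dots,\kappa\}$. There is a candidate resource $(g,\varphi)$ for every calendar $g$ and every map $\varphi:I_g\to\{1,\dots,\kappa\}$. It *drops out* at the first index $e\in I_g$ with $\varphi(e)\ne\theta_e$. Exactly one candidate of each calendar never drops out. We call it the *survivor* of that calendar.

For every $\nu$ and every $0\le i\le n$, each candidate that has not dropped out at an index $e\le i$ has a task $(g,\varphi,\nu,i)$. This task is released at $\tau_i$ and has processing time $P(\nu)h_i$. Its demand is 1 for resource $(g,\varphi)$ and 0 for the other candidates.

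**Blocking resources.** There is one blocking resource for each tuple $(k,l,g,\psi,g',\psi')$. Here $0\le k\le l<n$, the calendars $g,g'$ are arbitrary, and $\psi,\psi'$ map $I_g\cap[1,l]$ and $I_{g'}\cap[1,l]$, respectively, to $\{1,\dots,\kappa\}$. Let $\kappa_g(l)=\kappa^{|I_g\cap(l,n]|}$ be the number of extensions of $\psi$ to $I_g$. Only two kinds of task use this resource.

- **First kind.** These are the tasks $(g,\varphi,\nu,i)$ such that $\varphi$ extends $\psi$, $i<k$, $k\in S(g,\nu)$ and $S(g,\nu)\cap(k,l]=\emptyset$. Their demand is $1/(\kappa_g(l)\,\pi_g(k,l))$. There are none if $\pi_g(k,l)=0$.
- **Second kind.** These use the resource only if $\psi$ agrees with $\theta$ on $I_g\cap[1,k]$. They are the tasks $(g',\varphi',\nu,k)$ such that $\varphi'$ extends $\psi'$ and $S(g',\nu)\cap(k,l]=\emptyset$. Their demand is $1/(\kappa_{g'}(l)\,\eta\,\sigma_{g'}(k,l))$.

The tasks released by stage $l$, including their demands, depend only on $\theta_1,\dots,\theta_l$.

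The set of resources does not depend on $\theta$. There are at most $\Lambda=(K^2\kappa)^{8B+1}$ candidates and at most $n^2\Lambda^2$ blocking resources. Their total number $d_K$ therefore satisfies

$$\ln d_K=O(K\ln^2K). \tag{7}$$

**Comparison scheme.** A task $(g,\varphi,\nu,i)$ is run *promptly* if it has speed $P(\nu)$ during stage $i$. For $i<n$, it is run *slowly* if it has speed $\eta P(\nu)$ during $[\tau_i,1)$. Either choice completes it.

Run all tasks of survivors promptly. For a candidate that drops out at $e$, and for each $\nu$, let $m$ be the largest mark less than $e$, or 0 if there is none. Run its tasks with $i<m$ promptly and those with $m\le i<e$ slowly. In stage $q$, the tasks with this candidate and this $\nu$ have total speed $P(\nu)u(\nu)$, where

$$u(\nu)=\begin{cases}1,&q<m,\\ \eta\,(\min\{q+1,e\}-m),&q\ge m.\end{cases}$$

**Lemma 4.** *Fix $g$, $e$ and $q$. Let $\mathcal E$ be an event determined by the coordinates of $\nu$ for the block containing $e$ and for later blocks. Then $\sum_{\nu\in\mathcal E}P(\nu)u(\nu)\le P(\mathcal E)$.*

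**Proof.** For a block $b$, let $b'$ be the last earlier block with $\nu_{b'}>0$, or $b'=1$ if there is none. Put $G_b=b-b'$ and $\gamma_b=\mathbb E\,G_b$. Then

$$\gamma_1=0,\qquad\gamma_{b+1}=1+\exp(-\lambda_b)\,\gamma_b.$$

We claim that $\gamma_b\le K-1$ for all $b$. For $b\le b_0+1$,

$$\gamma_b=\frac{1-\exp(-(b-1)\delta)}{1-\exp(-\delta)}\le\frac{(1-2\delta)(1+\delta)}\delta\le K-1 .$$

For $b>b_0$ we have $\lambda_b\ge1/(K-2)$, so $\exp(-\lambda_b)\le(K-2)/(K-1)$. The recurrence preserves the bound, which proves the claim.

Now let $b$ be the block containing $\min\{q+1,e\}$. Let $\mathcal F$ be the event that there is no mark in $((b-1)K^2,e)$. Outside $\mathcal F$ we have $u\le\max\{1,\eta K^2\}=1$. On $\mathcal F$ we have $(b'-1)K^2\le m\le q$, and hence

$$u\le\eta K^2(G_b+1)\le\delta(G_b+1).$$

The events $\mathcal E$ and $\mathcal F$ depend only on blocks $b,b+1,\dots$, whereas $G_b$ depends only on earlier blocks. Since $\delta(\gamma_b+1)\le1$, the lemma follows. ∎

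**Lemma 5.** *For every $\theta$, the optimal makespan is at most $1+\delta^3$.*

**Proof.** We show that the comparison scheme uses at most $1+\delta^3$ of each resource at any time. Stretching time by this factor then gives a valid scheme.

A survivor has usage 1. Every other candidate has usage at most 1, by Lemma 4 applied to the certain event. Consider a blocking resource $(k,l,g,\psi,g',\psi')$.

*Suppose that $\psi$ first disagrees with $\theta$ at an index $e\le k$.* There are no tasks of the second kind, and every extension of $\psi$ drops out at $e$. The event defining $\pi_g(k,l)$ satisfies the hypothesis of Lemma 4. The usage is therefore at most 1.

*Suppose that $\psi$ agrees with $\theta$ on $I_g\cap[1,k]$.* For a task of the first kind, $k$ is a mark that precedes any drop-out of its candidate. As $i<k$, the task is run promptly. These tasks use at most 1 before $\tau_k$ and nothing afterwards.

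Tasks of the second kind run only from $\tau_k$ on. Let $i'$ be the first element of $I_{g'}$ greater than $l$, which exists because $n\in I_{g'}$. If $\varphi'(i')\ne\theta_{i'}$, then $(g',\varphi')$ drops out no later than $i'$. Every mark before its drop-out is then at most $l$, and so at most $k$. Its tasks of the second kind are therefore run slowly. Together, all such tasks use at most 1.

The other maps $\varphi'$ form a fraction $1/\kappa$ of the extensions of $\psi'$. Their tasks have speed at most $P(\nu)$, so they use at most $1/(\kappa\eta)\le\delta^3$. ∎

### 3.4. The progress of an arbitrary sweep

Let $S^\circ$ be a random set that contains each index $i$ of block $b$ independently with probability $\eta_i=1-\exp(-\lambda_b/K^2)\ge\eta$. Put $\omega_l=\Pr(S^\circ\cap[1,l]=\emptyset)$.

**Lemma 6.** *For any sweep and any time in a stage $l<n$, the expected usage of the survivor, averaged over all calendars, is at most $1-\omega_l+2\delta^3$.*

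**Proof.** Condition on $\theta_1,\dots,\theta_l$ and on the random bits of the sweep. This fixes the current speeds. Consider the blocking resources with second index $l$ for which $\psi$ and $\psi'$ are restrictions of $\theta$. Write $\alpha_{gk}$ for their usage by tasks of the first kind and $\beta_{g'k}$ for their usage by tasks of the second kind. The first quantity does not depend on $g'$, and the second does not depend on $g$. Every pair $g,g'$ occurs, so

$$\max_g\alpha_{gk}+\max_g\beta_{gk}\le1\qquad(0\le k\le l). \tag{8}$$

The survivor of $g$ is uniformly distributed over the $\kappa_g(l)$ candidates of $g$ that have not dropped out. Take a task $(g,\varphi,\nu,i)$ of such a candidate, with $i\le l$. If there is a mark in $(i,l]$, the task is of the first kind for the last such mark $k$. Otherwise it is of the second kind for $k=i$. The conditional expected usage of the survivor is therefore

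$$\sum_{k=0}^l\big(\pi_g(k,l)\,\alpha_{gk}+\eta\,\sigma_g(k,l)\,\beta_{gk}\big).$$

Let $\bar\pi_k$ and $\bar\sigma_k$ be the averages of $\pi_g(k,l)$ and $\sigma_g(k,l)$ over $g$. By (8), the average usage is at most

$$\sum_{k=0}^l\max\{\bar\pi_k,\ \eta\bar\sigma_k\}. \tag{9}$$

The set $S^\circ$ can be generated by choosing, in each block $b$, a Poisson number of mean $\lambda_b$ of independent uniform indices. Keeping at most the first eight choices in each block gives $S(g,\nu)$ for a uniform calendar $g$. The two sets differ with probability at most $B(2\delta)^9/9!\le\delta^7$.

Let $\pi_k^\circ$ and $\sigma_k^\circ$ be the corresponding probabilities for $S^\circ$. For $k\ge1$, independence gives $\pi_k^\circ=\eta_k\sigma_k^\circ\ge\eta\sigma_k^\circ$. Term $k$ of (9) is thus at most $\pi_k^\circ+\delta^7$. Term 0 is at most $\eta$, since $\bar\pi_0=0$. Finally, $\sum_{k=1}^l\pi_k^\circ=1-\omega_l$ and $\eta+n\delta^7\le2\delta^3$. ∎

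**Theorem 2.** *For every integer $K\ge4$, every sweep for $d_K=\exp(O(K\ln^2K))$ resources of constant capacity has ratio at least $3/2-23/K^3$. This includes randomized sweeps.*

**Proof.** Each survivor receives total work 1, and its last tasks are released at $\tau_n$. The makespan is at least $\tau_n$ plus the work remaining on that survivor at time $\tau_n$. Average over calendars and apply Lemma 6. The expected makespan is at least

$$\tau_n+1-\sum_{l<n}h_l(1-\omega_l+2\delta^3)\ge1+\sum_{l<n}h_l\omega_l-2\delta^3 .$$

For $l\le b_0K^2$ we have $\omega_l=x_l$. For larger $l$ we have $\omega_l=x_l(x_l/x_*)^{4\delta}$, so

$$x_l-\omega_l\le4\delta\,x_l\ln(x_*/x_l)\le2\delta x_* .$$

These later stages have total length at most $x_*\le3\delta$. Hence

$$\sum_{l<n}h_l\omega_l\ge\int_0^{\tau_n}(1-t)\,dt-2\delta x_*^2\ge\frac{1-\delta^4}2-18\delta^3 .$$

The expected makespan is therefore at least $3/2-21\delta^3$ for some fixed $\theta$. By Lemma 5, the ratio is at least

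$$\frac{3/2-21\delta^3}{1+\delta^3}\ge\frac32-23\delta^3.\qquad∎$$

### 3.5. Dependence on the number of resources

**Theorem 3.** *For $d\ge3$ resources of constant capacity, the bounds (1) hold. In particular,*

$$\rho(d)=\tfrac32-(\log d)^{-3+o(1)}\qquad(d\to\infty).$$

*The same is true if only deterministic sweeps are allowed.*

**Proof.** The upper bound is Theorem 1. By (7), there is a constant $C_0\ge1$ with $\ln d_K\le C_0K\ln^2K$. For large $d$, the integer

$$K=\Big\lfloor\frac{\ln d}{C_0(\ln\ln d)^2}\Big\rfloor$$

satisfies $K\ge4$ and $d_K\le d$. Add unused resources and apply Theorem 2. The finitely many remaining values of $d$ are covered by $\rho(d)\ge1$, after increasing $C$. ∎

## 4. Examples

The examples below use the original RCPSP setting, in which tasks cannot be interrupted.

**Three resources.** Release two unit tasks at time 0, with demand vectors $(1,1,0)$ and $(1,0,1)$. At time 1, release one more unit task. Its demand vector is $(0,1,0)$ or $(0,0,1)$, each with probability $1/2$.

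A non-preemptive schedule of length 2 exists. It first runs the task that shares a resource with the late task, and then runs the other two together.

By time 1, a sweep has processed fractions of the first two tasks that sum to at most 1. The expected backlog of the resource used by the late task is then at least $3/2$. The expected makespan is at least $5/2$, so $\rho(3)\ge5/4$.

**Time-dependent capacities.** In the same instance, set all capacities to zero during $[2,V)$, and tell the sweep so in advance. At most one of the first two tasks is complete at time 1. With probability at least $1/2$, work therefore remains at time 2 and the sweep finishes after $V$. The optimum is still 2. Since $V$ is arbitrary, no finite ratio is possible for three resources with time-dependent capacities.

**Unit tasks and integer release times.** Theorem 2 also transfers to this setting. Take the finite family of instances from Section 3.3 and positive integers $Q,Q'$. Replace each task $j$ by $Q'$ unit tasks with release time $\lceil Qr_j\rceil$ and demands $Qp_ja_{jX}/Q'$. A slot-by-slot sweep for the new instances yields a sweep for the old ones, with makespan smaller by a factor of at least $Q$.

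Conversely, stretch an optimal scheme by $Q$ and delay it by one slot. In each slot, round down the number of unit tasks processed for each $j$. At most $\lceil QT\rceil+1$ unit tasks remain for each $j$. If $Q'$ is large enough, all of them fit into one further slot. The optimal non-preemptive makespan is thus at most $QT+3$.

Letting $Q\to\infty$ shows that the bound of Theorem 2 also holds against the optimal RCPSP makespan, for unit tasks with release times and no precedence relations.

## 5. Conclusion

The exactness of the sweep of Arkhipov, Battaïa and Lazarev ends at two resources. For $d$ resources of constant capacity, the completion time of a sweep gives a generally valid makespan lower bound only after division by at least $3/2-(\log d)^{-3+o(1)}$, and a divisor of this form is sufficient. This limitation concerns methods that do not look ahead. It does not affect their pairwise bound, or the solution of the full relaxation by linear programming.

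The two estimates of $3/2-\rho(d)$ in (1) still differ by a factor of order $(\ln\ln d)^6$. The constant in Theorem 1 has not been optimized and is too small to matter in practice. The exact value of $\rho(3)$ also remains open.
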